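\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Wp}[2]{W_2\!\left(#1\,;#2\right)}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sign}{sign}

\title{The Landmark Complexity of Wasserstein Space over a Cube}
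\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random objects can be generated by learning the law of their distances to finitely many landmarks. When the objects are probability distributions, the available error bound requires exponentially many landmarks in the worst case. We study how many are actually needed for distributions on a cube in $\R^m$, $m\ge2$, under the 2-Wasserstein metric. For $m\ge3$ we construct $O(\varepsilon^{-m})$ landmarks whose distances determine every such distribution to accuracy $\varepsilon$ through an explicit formula. This order is optimal among all continuous encodings. For $m=2$ the construction incurs an arbitrarily small loss in the exponent. We then allow each distance to have an error $\delta$, up to a small multiple of $\varepsilon$, and determine the logarithm of the required number of landmarks to within a factor of order $\log(1/\varepsilon)$. There is a threshold at $\delta\asymp\varepsilon^{(m+3)/2}$. Polynomially many landmarks, each with at most two atoms, suffice at this precision, whereas any smaller fixed exponent makes the required number exponential in a power of $1/\varepsilon$. These results yield error bounds for generative models that hold for every target law. The upper bounds use designed landmarks rather than observed objects. The obstruction above the threshold also applies to landmarks chosen with full knowledge of the target law.
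\end{abstract}

\section{Introduction}\label{sec:introduction}
\subsection{General framework and overview}
In many studies each observation is itself a probability distribution \citep{petersen2022}. An example is the distribution of expression profiles among the cells of a tissue neighborhood. Such observations are usually compared in the Wasserstein metric. For multivariate distributions the resulting object space is both curved and infinite-dimensional.

The Fr\'echetFlow method of \citet{zhou2026} reduces generative modeling in a metric space to a Euclidean problem. Each object is replaced by its distances to $k$ landmarks, a flow learns the law of these vectors, and generated vectors are mapped back to objects. The accompanying error bound contains the distance from a random object to its nearest landmark, so it is informative when the landmarks nearly cover the data. For distributions on an $m$-dimensional cube, this term can be of order $(\log k)^{-1/m}$ however the landmarks are placed. A guarantee of accuracy $\varepsilon$ then costs $\exp(c\varepsilon^{-m})$ landmarks.

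Distances can identify an object that is far from every landmark, as three landmarks do for points in the plane. It is much less clear what they reveal in Wasserstein space, where each distance is the value of a transport problem whose solution changes with the unknown distribution. We ask how many Wasserstein distances determine a distribution to accuracy $\varepsilon$, and how precisely they must be known. The first quantity is the dimension in which the flow operates. The second is the accuracy it has to reach.

Our main results, for distributions on $[-1,1]^m$ with $m\ge2$ fixed, are the following.
\begin{itemize}[leftmargin=*,itemsep=4pt,topsep=4pt]
\item For $m\ge3$, order $\varepsilon^{-m}$ landmarks are necessary and sufficient. Our landmarks are small perturbations of one finite Cantor set. Up to truncation, the reconstructed atoms are affine functions of the squared distances, and polynomially small errors are tolerated. For $m=2$ we obtain every exponent larger than two.
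\item If the distances have error $\delta\le c\varepsilon$, the logarithm of the required number of landmarks is
\[
1+\left(\delta^2/\varepsilon^{m+3}\right)^{m/(m+1)}
\]
up to a factor of order $\log(1/\varepsilon)$. In particular, for $\delta=\varepsilon^{t}$ the number is polynomial in $1/\varepsilon$ if $t>(m+3)/2$ and is exponential in a power of $1/\varepsilon$ if $1<t<(m+3)/2$.
\item We deduce bounds for the generated law in which the nearest landmark term is replaced by a negative power of $k$, uniformly over all target laws. These bounds amplify the error of the flow. We show that amplification cannot be avoided with polynomially many landmarks, even when the landmarks and the reconstruction map depend on the target law.
\end{itemize}

\subsection{Related work}\label{sec:related}
Distance representations have been studied extensively in finite dimensions. Stability results are available for Riemannian manifolds \citep{katz2011,ivanov2020}, for regular parts of Ricci limit spaces \citep{colding2013}, and for quotients of Euclidean space by finite groups, which include point clouds of a fixed size \citep{cahill2025}. The constants or landmark counts depend on the dimension of the object space. These results therefore do not cover Wasserstein space, whose covering numbers grow exponentially \citep{kloeckner2012}. Flows acting directly on distributions were developed by \citet{haviv2025}. For landmark representations of arbitrary distributions, the only previous bound known to us is the covering bound of \citet{zhou2026}.

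Our first construction is related to linearized optimal transport, which represents a distribution by its transport map from a reference \citep{wang2013,delalande2023}. We observe transport costs only, and we choose the reference so that the transport cells are small on average for every distribution. Widely separated scales are known to make optimal transport sequential \citep{carlier2010}, and varying the splitting direction is known to reduce cell diameters in partition trees \citep{dasgupta2008}. Both ideas inform the construction. For $m\ge3$, the rate $n^{-1/m}$ for approximating a \emph{known} distribution by $n$ equal atoms appears in \citet{chevallier2018}. The matching lower bound for continuous encodings is a standard topological argument \citep{hobby1965,devore1989}, included for completeness.

Distances to landmarks with two atoms encode the lift zonoid of \citet{koshevoy1998}. The exponent $(m+3)/2$ is familiar from the approximation of zonoids \citep{bourgain1988} and from shallow neural networks \citep{bach2017,mao2024}, and our bound for these landmarks is close in spirit to the quantitative Cram\'er--Wold theorem of \citet{bobkov2024}. Its proof combines two known tools. One is the ridge representation of Sobolev functions \citep{mao2024}. The other is the comparison of Wasserstein and Zolotarev distances, due to \citet{rio2009} on the line and to \citet{bolbotowski2025} in higher dimensions. We prove the versions that we need. The main new ingredients are a partition inequality for Cantor references, a localization argument for landmarks with many atoms, and a sensitivity estimate that holds for all landmarks.

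\section{Representing distributions by landmarks}\label{sec:method}
\subsection{Preliminaries and landmark complexity}
Fix $m\ge2$ and put
\[
\Omega=[-1,1]^m,\qquad s=\frac{m+3}{2}.
\]
The object space $\M$ consists of all Borel probability measures on $\Omega$, and $d$ is the 2-Wasserstein distance for the Euclidean norm $|\cdot|$. Let $\M_N\subset\M$ be the measures with at most $N$ atoms. Landmarks $L=(\ell_1,\ldots,\ell_k)$ in $\M$ define the representation
\[
\phi_L(\mu)=\{d(\mu,\ell_1),\ldots,d(\mu,\ell_k)\}^{\mathsf T}.
\]
We call $L$ \emph{$(\varepsilon,\delta)$-resolving} if, for all $\mu,\nu\in\M$,
\[
\norm{\phi_L(\mu)-\phi_L(\nu)}_\infty\le\delta\quad\Longrightarrow\quad d(\mu,\nu)\le\varepsilon.
\]
The \emph{landmark complexity} $K(\varepsilon,\delta)$ is the smallest size of an $(\varepsilon,\delta)$-resolving collection.

A generator consists of a law $Q$ on $\R^k$ with finite second moment and a measurable reconstruction map $D:\R^k\to\M$. For a target law $P$ on $\M$, its representation error and reconstruction residual are
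\[
\delta_Q=\Wp{Q,(\phi_L)_\#P}{\norm{\cdot}_\infty},\qquad
e_Q(D)=\left\{\E_{Z\sim Q}\norm{\phi_L\{D(Z)\}-Z}_\infty^2\right\}^{1/2},
\]
where $W_2(\cdot,\cdot\,;\rho)$ is the 2-Wasserstein distance with ground metric $\rho$. Theorem~3.1 of \citet{zhou2026} states that
\begin{equation}\label{eq:covering}
\Wp{D_\#Q,P}{d}\le e_Q(D)+\delta_Q+2q_2(P,L),\qquad q_2(P,L)^2=\E_{Y\sim P}\min_jd(Y,\ell_j)^2 .
\end{equation}

Set $\gamma=1/m$ when $m\ge3$, and fix any $\gamma\in(1/4,1/2)$ when $m=2$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $m$, and also on $\gamma$ in statements where $\gamma$ appears.

\subsection{Cantor landmarks and explicit reconstruction}\label{sec:cantor}
Let $\alpha=m-1/2$ if $m\ge3$ and $\alpha=4\gamma$ if $m=2$, so that $m-1<\alpha<m$. Choose an integer $T>m(m-1)/(m-\alpha)$. For $1\le i\le T$, let $\theta_i$ be the unit vector in the direction $(1,i,\ldots,i^{m-1})$, and extend the sequence with period $T$. Any $m$ of $\theta_1,\ldots,\theta_T$ are linearly independent.

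Given $\lambda\in(0,1/3]$ and an integer $J\ge1$, put $n=2^J$ and $t=\lambda^J/n$. Define
\[
y_w=\sum_{i=1}^Jw_i\lambda^i\theta_i\quad\text{for }w\in\{-1,1\}^J,\qquad \ell_0=\frac1n\sum_w\delta_{y_w}.
\]
Let $\ell_{w,j}$ be obtained from $\ell_0$ by moving the single atom $y_w$ to $y_w+te_j$, where $e_j$ is the $j$th coordinate vector. These $k=mn+1$ measures belong to $\M$. We call them the \emph{Cantor landmarks} $L_J$.

To reconstruct an object from a vector $z$ with entries $z_0$ and $z_{w,j}$, first truncate each entry to $[0,2\sqrt m]$. Then compute
\begin{equation}\label{eq:decoder}
b_{w,j}(z)=y_w\cdot e_j+\frac t2+\frac{n}{2t}\left(z_0^2-z_{w,j}^2\right),\qquad
D_J(z)=\frac1n\sum_w\delta_{\Pi b_w(z)},
\end{equation}
where $b_w=(b_{w,1},\ldots,b_{w,m})$ and $\Pi$ is the Euclidean projection onto $\Omega$.

The vector $b_w$ is a finite difference estimate of the center of the mass transported to $y_w$. Reconstruction is accurate when the transport cells are small on average. A regular grid of sites lacks this property: for a distribution with two atoms at $\pm e_1$, an entire layer of $n^{1-1/m}$ cells can contain both atoms. The Cantor sites divide the mass recursively in the changing directions $\theta_i$, which prevents long cells from accumulating.

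\subsection{Landmarks with two atoms}\label{sec:two}
For $\theta\in\Sph^{m-1}$ and $p\in[0,1]$, let $\ell^{\theta,p}=p\delta_\theta+(1-p)\delta_0$. The parameter set has dimension $m$, so it contains $k$ points with covering radius at most $Ck^{-1/m}$. Write $L^{(k)}$ for the corresponding landmarks. Our bound for this family requires more landmarks than for $L_J$, but tolerates much larger errors in the distances.

\section{Theoretical properties}\label{sec:theory}
All proofs are in the Supplement.

\subsection{Reconstruction from accurate distances}
\begin{theorem}\label{thm:cantor}
There is $\lambda\in(0,1/3]$, depending only on $m$ and $\gamma$, with the following property. Let $\beta=2+\log_2(1/\lambda)$. For every $J\ge1$, every $\mu\in\M$ and every $z\in\R^k$, where $k=m2^J+1$,
\begin{equation}\label{eq:cantor}
d\{D_J(z),\mu\}\le Ck^{-\gamma}+Ck^{\beta}\norm{z-\phi_{L_J}(\mu)}_\infty .
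\end{equation}
\end{theorem}

We use this $\lambda$ from now on. The same landmarks serve all distributions, including atomic and singular ones. For $m\ge3$ the first term is $Ck^{-1/m}$, and no continuous representation in $\R^k$ has a better order.

\begin{proposition}\label{prop:width}
For every $k\ge1$ and every continuous map $\Phi:\M\to\R^k$, there are $\mu,\nu\in\M$ with $\Phi(\mu)=\Phi(\nu)$ and $d(\mu,\nu)\ge ck^{-1/m}$.
\end{proposition}

\subsection{Reconstruction from inaccurate distances}
The factor $k^\beta$ in \eqref{eq:cantor} is large, and a fitted flow has limited accuracy. We next identify the precision that is really required. Define
\[
\Delta_N(\mu,\nu)=\sup_{\ell\in\M_N}|d(\mu,\ell)-d(\nu,\ell)|,
\]
which is at most $d(\mu,\nu)$ by the triangle inequality.

\begin{theorem}\label{thm:stability}
For all $\mu,\nu\in\M$, the following bounds hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
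\item For every $k\ge1$, the landmarks $L=L^{(k)}$ satisfy
\[
d(\mu,\nu)\le C\left\{\norm{\phi_L(\mu)-\phi_L(\nu)}_\infty+k^{-1/m}\right\}^{1/s}.
\]
\item For every integer $N\ge2$,
\[
d(\mu,\nu)\le C\left\{\Delta_N(\mu,\nu)+\Delta_N(\mu,\nu)^{1/s}\,N^{-(1-1/s)/m}\right\}.
\]
\end{enumerate}
\end{theorem}

Part (b) interpolates between the H\"older exponent $1/s=2/(m+3)$ for two atoms and Lipschitz stability for unrestricted landmarks. The next result shows that this exponent cannot be improved with polynomially many landmarks, however complicated they are. The landmarks may even lie outside $\M$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $0<\varepsilon\le c\{\log(2k)\}^{-1/m}$, and put
\[
\delta_*=\varepsilon^{s}\{\log(2k)\}^{(m+1)/(2m)}.
\]
There is a law $P$ on $\M$, supported on measures whose densities lie between $2^{-m-1}$ and $2^{-m+1}$, such that every collection $L$ of $k$ probability measures on $\R^m$ with finite second moments satisfies the following.
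\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $q_2(P,L)\ge c\{\log(2k)\}^{-1/m}$.
\item There are $\mu,\nu\in\supp P$ with $d(\mu,\nu)>\varepsilon$ and $\norm{\phi_L(\mu)-\phi_L(\nu)}_\infty\le C\delta_*$.
\item There is a law $Q$ on $\R^k$ with $\delta_Q\le C\delta_*$ such that $\Wp{D_\#Q,P}{d}\ge\varepsilon$ for every measurable $D:\R^k\to\M$.
\end{enumerate}
\end{theorem}

The law $P$ depends on $k$ and $\varepsilon$ but is fixed before the landmarks. The theorem therefore covers medoids, farthest-point selection and any other rule that uses the data. In part (c), the map $D$ may depend on $P$, $L$ and $Q$.

\subsection{The number of landmarks and the precision threshold}
The preceding bounds combine to give our main result.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le c$ and $0\le\delta\le c\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Always $K(\varepsilon,\delta)\ge c\varepsilon^{-m}$. If $\delta\le c\varepsilon^{1+\beta/\gamma}$, then $K(\varepsilon,\delta)\le C\varepsilon^{-1/\gamma}$. In this range, $K(\varepsilon,\delta)\asymp\varepsilon^{-m}$ for $m\ge3$.
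\item If $\delta\le c\varepsilon^{s}$, then $K(\varepsilon,\delta)\le C\varepsilon^{-ms}$, and landmarks with at most two atoms achieve this bound.
\item With $N_*=(\delta^2/\varepsilon^{m+3})^{m/(m+1)}$,
\begin{equation}\label{eq:tradeoff}
c\{N_*+\log(1/\varepsilon)\}\le\log K(\varepsilon,\delta)\le C(1+N_*)\log(1/\varepsilon).
\end{equation}
\end{enumerate}
\end{theorem}

When $\delta$ is a fixed small multiple of $\varepsilon$, we have $N_*\asymp\varepsilon^{-m}$. The exponential cost of \eqref{eq:covering} is thus necessary if errors in the distances are to be amplified by at most a constant. As $\delta$ decreases to $c\varepsilon^{(m+3)/2}$, the cost falls to a polynomial, at the rate described by \eqref{eq:tradeoff}.

\subsection{Error of the generated law}
\begin{corollary}\label{cor:generation}
Let $P$ be any law on $\M$, let $Q$ be any law on $\R^k$ with finite second moment, and let $D:\R^k\to\M$ be measurable. For the Cantor landmarks $L_J$,
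\begin{align*}
\Wp{(D_J)_\#Q,P}{d}&\le Ck^{-\gamma}+Ck^\beta\delta_Q,\\
\Wp{D_\#Q,P}{d}&\le Ck^{-\gamma}+Ck^\beta\{e_Q(D)+\delta_Q\}.
\end{align*}
For the landmarks $L^{(k)}$,
\[
\Wp{D_\#Q,P}{d}\le C\left\{e_Q(D)+\delta_Q+k^{-1/m}\right\}^{2/(m+3)}.
\]
\end{corollary}

The first bound needs no fitted reconstruction map. The other two apply to any map, including the weighted Fr\'echet means used in Fr\'echetFlow. For a generator fitted to a sample, one applies the corollary to the empirical law and adds the Wasserstein distance from that law to $P$.

\section{Discussion}\label{sec:discussion}
Landmarks do not have to cover a space of distributions in order to represent it. For $m\ge3$, Wasserstein distances to suitable landmarks are as economical, up to a constant, as any continuous encoding. Their limitation is precision. With polynomially many landmarks, a distance error $\delta$ can produce an object error of order $\delta^{2/(m+3)}$, up to logarithmic factors, and landmarks with two atoms attain this exponent. These are worst-case statements. We have not optimized $\beta$ or the dependence of the constants on $m$, and we make no claim about numerical performance or about the error $\delta_Q$ attained by a particular flow.

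Three gaps remain in the bounds. We do not know the exact order of $K(\varepsilon,0)$ for $m=2$. The two sides of \eqref{eq:tradeoff} can differ by a logarithmic factor. We also do not know whether one family can achieve both the size $\varepsilon^{-m}$ and the precision $\varepsilon^{(m+3)/2}$.

Finally, landmarks are often selected among the observations. Theorem~\ref{thm:lower} applies to this choice, but our upper bounds do not. It would be of interest to know whether, for every law on $\M$, exact distances to polynomially many sampled landmarks determine a new observation to accuracy $\varepsilon$ with high probability.

\begin{thebibliography}{99}
\small
\bibitem[Bach(2017)]{bach2017} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem[Bauschke and Combettes(2017)]{bauschke2017} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
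\bibitem[Bobkov and G\"otze(2024)]{bobkov2024} S. G. Bobkov and F. G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.
\bibitem[Bo{\l}botowski and Bouchitt\'e(2025)]{bolbotowski2025} K. Bo{\l}botowski and G. Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$. Preprint, 2025.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bourgain and Lindenstrauss(1988)]{bourgain1988} J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. \emph{Israel Journal of Mathematics}, 64, 1988.
\bibitem[Cahill et~al.(2025)]{cahill2025} J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. \emph{Foundations of Computational Mathematics}, 25, 2025.
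\bibitem[Carlier et~al.(2010)]{carlier2010} G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41, 2010.
\bibitem[Chevallier(2018)]{chevallier2018} J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. \emph{Journal of Applied Probability}, 55, 2018.
\bibitem[Colding and Naber(2013)]{colding2013} T. H. Colding and A. Naber. Lower Ricci curvature, branching and the bilipschitz structure of uniform Reifenberg spaces. \emph{Advances in Mathematics}, 249, 2013. arXiv:1111.2184.
\bibitem[Dasgupta and Freund(2008)]{dasgupta2008} S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In \emph{Proceedings of STOC}, 2008.
\bibitem[Delalande and M\'erigot(2023)]{delalande2023} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Mathematical Journal}, 172, 2023.
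\bibitem[DeVore et~al.(1989)]{devore1989} R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.
\bibitem[Haviv et~al.(2025)]{haviv2025} D. Haviv, A.-A. Pooladian, D. Pe'er and B. Amos. Wasserstein flow matching: generative modeling over families of distributions. In \emph{Proceedings of ICML}, 2025.
\bibitem[Hobby and Rice(1965)]{hobby1965} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society}, 16, 1965.
\bibitem[Ivanov(2020)]{ivanov2020} S. Ivanov. Distance difference representations of Riemannian manifolds. \emph{Geometriae Dedicata}, 207, 2020. arXiv:1806.05257.
\bibitem[Katz and Katz(2011)]{katz2011} K. U. Katz and M. G. Katz. Bi-Lipschitz approximation by finite-dimensional imbeddings. \emph{Geometriae Dedicata}, 150, 2011. arXiv:0902.3126.
\bibitem[Kloeckner(2012)]{kloeckner2012} B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. \emph{Journal of Topology and Analysis}, 4, 2012.
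\bibitem[Koshevoy and Mosler(1998)]{koshevoy1998} G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli}, 4, 1998.
\bibitem[Mao et~al.(2024)]{mao2024} T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
\bibitem[Petersen et~al.(2022)]{petersen2022} A. Petersen, C. Zhang and P. Kokoszka. Modeling probability density functions as data objects. \emph{Econometrics and Statistics}, 21, 2022.
\bibitem[Rio(2009)]{rio2009} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45, 2009.
\bibitem[Villani(2009)]{villani2009} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wang et~al.(2013)]{wang2013} W. Wang, D. Slep\v{c}ev, S. Basu, J. A. Ozolek and G. K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{International Journal of Computer Vision}, 101, 2013.
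\bibitem[Zhou et~al.(2026)]{zhou2026} Y. Zhou, M. Cui and H.-G. M\"uller. Fr\'echetFlow: flow matching for non-Euclidean data. arXiv:2611.15220, 2026.
\end{thebibliography}

\clearpage
\begin{center}
\large\bfseries SUPPLEMENTARY MATERIAL
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supplement.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{supplement.\arabic{equation}}

\section{Duality and a family of perturbations}

\paragraph{Duality.}
We use Kantorovich duality in the following form \citep[Theorem~5.10]{villani2009}. For compactly supported probability measures $\mu$ and $\ell$, there is a continuous function $\psi$ on $\supp\ell$ such that, with
\[
u(x)=\max_{y\in\supp\ell}\{x\cdot y-\psi(y)\},
\]
every optimal coupling is concentrated on $\{(x,y):u(x)+\psi(y)=x\cdot y\}$. We call $u$ a \emph{potential} for $(\mu,\ell)$. It is convex and Lipschitz, its subgradients lie in the convex hull of $\supp\ell$, and $y\in\partial u(x)$ on the equality set. If $\mu$ has a density, then $d(\mu,\ell)^2=\int|\nabla u(x)-x|^2\dd\mu$.

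For any such pair $(u,\psi)$ we have $|x-y|^2\ge\{|x|^2-2u(x)\}+\{|y|^2-2\psi(y)\}$, with equality on the equality set. Hence, whenever some coupling of $\mu$ and $\ell$ is concentrated on that set,
\begin{equation}\label{eq:subgradient}
\int\{|x|^2-2u(x)\}\dd(\nu-\mu)\le d(\nu,\ell)^2-d(\mu,\ell)^2,\qquad\nu\in\M.
\end{equation}

Suppose now that $u$ is, on $\Omega$, the maximum of at most $N$ affine functions with slopes in $\Omega$. We may take the slopes to be distinct. Let $\nabla u(x)$ be a measurable choice of a slope at which the maximum is attained. Both $(\nabla u)_\#\mu$ and $(\nabla u)_\#\nu$ belong to $\M_N$. Applying \eqref{eq:subgradient} to each of them, with the roles of $\mu$ and $\nu$ exchanged for the second, gives
\begin{equation}\label{eq:test}
\left|\int\{|x|^2-2u(x)\}\dd(\mu-\nu)\right|\le\max_{\ell\in\{(\nabla u)_\#\mu,\,(\nabla u)_\#\nu\}}\left|d(\mu,\ell)^2-d(\nu,\ell)^2\right| .
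\end{equation}

\paragraph{Perturbations.}
Fix a nonzero, smooth, even function $\chi$ with compact support in $(-1/2,1/2)^m$, with $\int\chi=0$ and $|\chi|\le2^{-m-2}$. For an integer $q\ge1$, divide $[-1/2,1/2]^m$ into $q^m$ cubes $R_i$ with side $h=1/q$ and centers $x_i$. Set
\[
\chi_i(x)=\chi\{(x-x_i)/h\},\qquad \sigma^q_a=\sum_ia_i\chi_i,\qquad a\in[-1,1]^{q^m}.
\]
Each $\chi_i$ integrates to zero against every affine function. Given a probability density $f_0\ge3\cdot2^{-m-2}$ on $\Omega$, let $\mu_a$ have density $f_0+\sigma_a^q\ge2^{-m-1}$. There is $c_*\in(0,1]$, depending only on $m$, such that
\begin{equation}\label{eq:separation}
c_*\,h\,q^{-m}\norm{a-b}_1\le d(\mu_a,\mu_b)\le\sqrt m\,h .
\end{equation}
The upper bound holds because the two measures give equal mass to each $R_i$ and agree elsewhere. For the lower bound, the function $h\sum_i\sign(a_i-b_i)\chi_i$ is $C$-Lipschitz, and its integral against $\mu_a-\mu_b$ equals $h\,q^{-m}\norm{a-b}_1\int\chi^2$.

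\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cantor}}
The proof rests on the following partition inequality, with $\alpha$ and $\theta_i$ as in Section~\ref{sec:cantor}.

\begin{lemma}\label{lem:partition}
There is $\kappa>0$, depending only on $m$, $\alpha$ and $T$, with the following property. Let $J\ge1$ and $\tau\ge0$, and let $A_w\subset\Omega$, $w\in\{-1,1\}^J$, be nonempty compact sets. Suppose that whenever $w$ and $w'$ first differ at index $i$, with $w_i=1$,
\begin{equation}\label{eq:monotone}
(x-x')\cdot\theta_i\ge-\kappa|x-x'|-\tau,\qquad x\in A_w,\quad x'\in A_{w'}.
\end{equation}
Then $2^{-J}\sum_w(\diam A_w)^\alpha\le C(2^{-J\alpha/m}+\tau^\alpha)$.
\end{lemma}

Choose $\lambda\le1/3$ with $\lambda/(1-\lambda)\le\kappa$, and fix $\mu\in\M$. For a landmark $\ell$, let $\Gamma(\ell)$ be the maximum of $\int x\cdot y\dd\pi$ over couplings $\pi$ of $\mu$ and $\ell$. Since $d(\mu,\ell)^2=\int|x|^2\dd\mu+\int|y|^2\dd\ell-2\Gamma(\ell)$, formula \eqref{eq:decoder} at $z=\phi_{L_J}(\mu)$ becomes
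\[
b_{w,j}=\frac nt\{\Gamma(\ell_{w,j})-\Gamma(\ell_0)\}.
\]

Let $u$ be a potential for $(\mu,\ell_0)$, with dual function $\psi$. Define
\[
g_w(x)=u(x)+\psi(y_w)-x\cdot y_w\ge0,\qquad A_w=\{x\in\Omega:g_w(x)\le2t\}.
\]
Each $g_w$ is convex, so $A_w$ is compact and convex. An optimal coupling decomposes $\mu$ as $n^{-1}\sum_w\mu_w$, where the probability measure $\mu_w$ is sent to $y_w$ and is concentrated on $\{g_w=0\}$. Thus $\mu_w(A_w)=1$, and the mean $\bar x_w$ of $\mu_w$ lies in $A_w$.

Fix $(w,j)$. Using the same decomposition for $\ell_{w,j}$ shows that $b_{w,j}\ge\bar x_w\cdot e_j$. Let $\mu=n^{-1}\sum_v\mu'_v$ be an optimal decomposition for $\ell_{w,j}$, and let $\bar x'$ be the mean of $\mu'_w$. Since $\Gamma(\ell_0)=\int u\dd\mu+n^{-1}\sum_v\psi(y_v)$,
\[
\Gamma(\ell_{w,j})=\Gamma(\ell_0)-\frac1n\sum_v\int g_v\dd\mu'_v+\frac tn\,\bar x'\cdot e_j .
\]
It follows that
\[
\bar x_w\cdot e_j\le b_{w,j}\le\bar x'\cdot e_j,\qquad
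g_w(\bar x')\le\int g_w\dd\mu'_w\le t(\bar x'-\bar x_w)\cdot e_j\le2t .
\]
So $\bar x'\in A_w$, and $b_{w,j}$ lies between the $j$th coordinates of two points of $A_w$. Therefore $b_w\in\Omega$ and $|x-b_w|\le\sqrt m\diam A_w$ for all $x\in A_w$. Sending $\mu_w$ to $b_w$ gives
\begin{equation}\label{eq:cells}
d[D_J\{\phi_{L_J}(\mu)\},\mu]^2\le\frac mn\sum_w(\diam A_w)^2 .
\end{equation}

For $x\in A_w$ and $x'\in A_{w'}$,
\[
(x-x')\cdot(y_w-y_{w'})=g_{w'}(x)-g_w(x)+g_w(x')-g_{w'}(x')\ge-4t .
\]
If $w$ and $w'$ first differ at $i$ and $w_i=1$, then $y_w-y_{w'}=2\lambda^i(\theta_i+\xi)$ with $|\xi|\le\kappa$. Hence \eqref{eq:monotone} holds with $\tau=2t\lambda^{-J}=2/n$, and Lemma~\ref{lem:partition} gives
\[
n^{-1}\sum_w(\diam A_w)^\alpha\le Cn^{-\alpha/m}.
\]
For $m\ge3$ we have $\alpha\ge2$, and Jensen's inequality bounds \eqref{eq:cells} by $Cn^{-2/m}$. For $m=2$ we have $(\diam A_w)^2\le C(\diam A_w)^\alpha$, which gives $Cn^{-\alpha/2}$. In both cases the bound is $Cn^{-2\gamma}$.

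Finally, \eqref{eq:decoder} shows that $D_J$ is Lipschitz from $\norm{\cdot}_\infty$ to $d$ with constant $Cn/t=Cn^\beta$. The triangle inequality and $k\asymp n$ prove \eqref{eq:cantor}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:width}}
Take $f_0=2^{-m}$ and the smallest $q$ with $q^m\ge2k$. For $\xi\in\Sph^k$, divide $[0,q^m]$ into consecutive intervals of lengths $q^m\xi_1^2,\ldots,q^m\xi_{k+1}^2$. Consider the step function that equals $\sign(\xi_j)$ on the $j$th interval, and let $a_i(\xi)$ be its integral over $[i-1,i]$. The map $\xi\mapsto a(\xi)$ is continuous and odd, and all but at most $k$ coordinates of $a(\xi)$ equal $\pm1$. The map $a\mapsto\mu_a$ is continuous as well. By the Borsuk--Ulam theorem, $\Phi(\mu_{a(\xi)})=\Phi(\mu_{-a(\xi)})$ for some $\xi$. By \eqref{eq:separation}, these measures are at distance at least $c_*/q\ge ck^{-1/m}$.\hfill$\square$

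\subsection{Proof of Theorem~\ref{thm:stability}}
Write $\rho=d(\mu,\nu)$ and assume $\rho>0$. We use two lemmas.

\begin{lemma}\label{lem:potential}
There is $f\in C^1(\R^m)$ with $2$-Lipschitz gradient such that
\[
\int f\dd(\nu-\mu)\ge\frac{\rho^2}2,\qquad
\norm{\nabla f}_{L^2(\mu)}\le2\rho,\qquad\norm{\nabla f}_{L^2(\nu)}\le2\rho,
\]
and $x+\nabla f(x)/2\in\Omega$ for every $x\in\R^m$.
\end{lemma}

\begin{lemma}\label{lem:ridge}
Let $\Lambda\ge1$. Suppose that $g$ is smooth and that, for $0\le j\le m+3$, its derivatives of order $j$ are bounded on $2\Omega$ by $\Lambda^{(j-2)_+}$. Then there is a signed measure $\varrho$ on $\Sph^{m-1}\times[-\sqrt m-1,\sqrt m]$, of total variation at most $C\Lambda^{s-2}$, such that
\[
g(x)=\int(\theta\cdot x-b)_+\dd\varrho(\theta,b),\qquad x\in\Omega .
\]
\end{lemma}

Take $f$ from Lemma~\ref{lem:potential}. For $0<h\le1$, let $f_h$ be its convolution with a standard even mollifier of radius $h$. Then $|f_h-f|\le h^2$ and $|\nabla f_h-\nabla f|\le2h$. For $2\le j\le m+3$, the derivatives of $f_h$ of order $j$ are bounded by $Ch^{2-j}$. In particular,
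\begin{equation}\label{eq:smooth}
\frac{\rho^2}{2}\le2h^2+\left|\int f_h\dd(\mu-\nu)\right| .
\end{equation}

\paragraph{Part (a).}
Let $\Theta=\sup_{\theta,p}|d(\mu,\ell^{\theta,p})^2-d(\nu,\ell^{\theta,p})^2|$. Apply \eqref{eq:test} to $u=(\theta\cdot x-b)_+$ and to $u=0$, and subtract. This gives
\[
\left|\int(\theta\cdot x-b)_+\dd(\mu-\nu)\right|\le\Theta\quad\text{for all }\theta\text{ and }b.
\]
The gradient of $f$ is bounded by $C$ on $3\Omega$. Thus Lemma~\ref{lem:ridge} applies to $c\{f_h-f_h(0)\}$ with $\Lambda=1/h$, and the last term of \eqref{eq:smooth} is at most $Ch^{2-s}\Theta$. Choosing $h=\rho/(4\sqrt m)$ yields
\begin{equation}\label{eq:twoatom}
\rho^s\le C\Theta .
\end{equation}
If $F_\theta^{-1}$ is the quantile function of $\theta\cdot x$ under $\mu$, then
\[
d(\mu,\ell^{\theta,p})^2=\int|x|^2\dd\mu+p-2\int_{1-p}^1F_\theta^{-1}(v)\dd v .
\]
This expression is $C$-Lipschitz in $(\theta,p)$, and the same holds for $\nu$. Hence $\Theta\le C\{\norm{\phi_L(\mu)-\phi_L(\nu)}_\infty+k^{-1/m}\}$, which proves (a).

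\paragraph{Part (b).}
Write $\Delta=\Delta_N(\mu,\nu)$, and let $C_0$ be a large constant depending only on $m$. Since $\Theta\le C\Delta$, inequality \eqref{eq:twoatom} proves (b) for $N\le C_0$. Otherwise put $r=(C_0/N)^{1/m}<1$ and let $0<h\le r$. We split $f_h$ into a coarse and a fine part, and express each as an average of differences of the test functions in \eqref{eq:test}.

\emph{Step 1: admissible functions.}
Call $u$ admissible if it is, on $\Omega$, the maximum of at most $C_0r^{-m}$ affine functions and, for some $\eta\in[0,1/2]$,
\[
|\nabla u(x)-x-\eta\nabla f(x)|\le C_0r\quad\text{for almost every }x\in\Omega .
\]
Discard the affine functions that do not agree with $u$ on an open subset of $\Omega$. Each remaining one agrees with $u$ on a convex set with nonempty interior, and these sets cover $\Omega$. By continuity, the displayed inequality then holds at every $x\in\Omega$ for every maximizing slope.

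By Lemma~\ref{lem:potential} and convexity, $x+\eta\nabla f(x)\in\Omega$ for $x\in\Omega$. Thus $\tilde u=u/(1+C_0r)$ has slopes in $\Omega$. Moreover, $\nabla\tilde u(x)-x$ has norm at most $C(r+\rho)$ in both $L^2(\mu)$ and $L^2(\nu)$. The two landmarks that \eqref{eq:test} associates with $\tilde u$ therefore lie in $\M_N$ and within $C(r+\rho)$ of $\mu$ and $\nu$. Factoring the differences of squares, we obtain for any two admissible functions $u$ and $u'$ that
\begin{equation}\label{eq:admissible}
\left|\int(u-u')\dd(\mu-\nu)\right|\le C\Delta(r+\rho).
\end{equation}
The bounds on pieces and slopes in Steps 2 and 3 depend only on $m$. We choose $C_0$ larger than all of them.

\emph{Step 2: the coarse part.}
For $z\in[0,r)^m$, consider the hyperplanes $v\cdot(x-z)\in r\Z$ with $v=e_i$ or $v=e_i-e_j$. They cut $\R^m$ into the simplices of the Freudenthal triangulation, with vertex set $z+r\Z^m$. The piecewise affine interpolant of $f_h$ on this triangulation is
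\[
I_z(x)=\sum_{y\in z+r\Z^m}f_h(y)H\{(x-y)/r\},\qquad
H(\xi)=\Big\{1-\max_i(\xi_i)_+-\max_i(-\xi_i)_+\Big\}_+ .
\]
The hat function $H$ is even, is supported in $\Omega$ and has integral one, and its integer translates sum to one. Since $\nabla f_h$ is $2$-Lipschitz and $h\le r$, we have $|\nabla I_z-\nabla f|\le Cr$. In particular, $\nabla I_z$ jumps by at most $Cr$ across each facet.

Let $V=\{e_i\}\cup\{e_i\pm e_j:i<j\}$, so that $\sum_{v\in V}vv^{\mathsf T}$ is $2m-1$ times the identity. Let $p_v$ be the piecewise affine interpolant of $\xi\mapsto\xi^2/2$ at the nodes $v\cdot z+r\Z$, and set
\[
u_0(x)=\frac1{2m-1}\sum_{v\in V}p_v(v\cdot x).
\]
Then $|\nabla u_0(x)-x|\le Cr$. The normal derivative of $u_0$ increases by at least $r/(2m-1)$ across every hyperplane $v\cdot(x-z)\in r\Z$ with $v\in V$. For a small constant $\eta>0$, all jumps of the normal derivative of $u_0+\eta I_z$ are therefore nonnegative. This function is convex along generic lines, and hence convex by continuity. The hyperplane arrangement is $r\Z^m$-periodic, and at most $Cr^{-m}$ of its cells meet $\Omega$. So $u_0$ and $u_0+\eta I_z$ are admissible.

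The average of $I_z$ over $z$ is $f_h*H_r$, where $H_r=r^{-m}H(\cdot/r)$. Averaging \eqref{eq:admissible} gives
\begin{equation}\label{eq:coarse}
\left|\int f_h*H_r\dd(\mu-\nu)\right|\le C\Delta(r+\rho).
\end{equation}

\emph{Step 3: the fine part.}
Put $g=f_h-f_h*H_r$. Since $H$ is even, $|g|\le Cr^2$. Also $|\nabla g|\le Cr$, and the derivatives of $g$ of order $2\le j\le m+3$ are bounded by $Ch^{2-j}$. For each $y\in r\Z^m$, Lemma~\ref{lem:ridge} applies to $\xi\mapsto cr^{-2}g(y+r\xi)$ with $\Lambda=r/h$.

To localize the resulting ridge functions, we use the identity
\[
AB=\int_0^\infty\{(A+B-\omega)_+-(A-\omega)_+-(B-\omega)_+\}\dd\omega,\qquad A,B\ge0 .
\]
Let $\zeta_{\theta,b,\omega}(\xi)$ be the integrand for $A=H(\xi)$ and $B=(\theta\cdot\xi-b)_+$, with $(\theta,b)$ in the range given in Lemma~\ref{lem:ridge}. It vanishes wherever $H$ does, and it vanishes identically for $\omega\ge2+2\sqrt m$. Let $\mathcal F$ consist of the functions $\pm\zeta_{\theta,b,\omega}$ with $0\le\omega\le2+2\sqrt m$. On all of $\R^m$, the function $\xi\mapsto r^{-2}H(\xi)g(y+r\xi)$ is then an integral of elements of $\mathcal F$ against a measure of mass at most $C(r/h)^{s-2}$. Summing over $y$,
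\begin{equation}\label{eq:localized}
\left|\int g\dd(\mu-\nu)\right|\le C\Big(\frac rh\Big)^{s-2}\sum_{y\in r\Z^m}\ \sup_{\zeta\in\mathcal F}\int r^2\zeta\{(x-y)/r\}\dd(\mu-\nu),
\end{equation}
where only finitely many terms are nonzero.

Each $\zeta\in\mathcal F$ can be written as $G^+-G^-$, where $G^\pm$ are maxima of at most $C$ affine functions with coefficients bounded by $C$. Indeed, $\zeta$ is built from such maxima by a bounded number of sums, differences and positive parts, and $(G^+-G^-)_+=\max(G^+,G^-)-G^-$.

Fix one of the $4^m$ cosets $\mathcal Y$ of $4r\Z^m$ in $r\Z^m$, and choose any $\zeta_y=G_y^+-G_y^-\in\mathcal F$ for each $y\in\mathcal Y$. With $\xi_y=(x-y)/r$ and a small constant $\eta'>0$, define
\[
u^\pm(x)=\max_{y\in\mathcal Y}\Big\{x\cdot y-\frac{|y|^2}2+\eta'r^2G_y^\pm(\xi_y)\Big\}
=\frac{|x|^2}2+r^2\max_{y\in\mathcal Y}\Big\{-\frac{|\xi_y|^2}2+\eta'G_y^\pm(\xi_y)\Big\}.
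\]
Since $|G_y^\pm(\xi)|\le C(1+|\xi|)$, every maximizing $y$ satisfies $|x-y|\le Cr$. Thus $u^\pm$ have at most $Cr^{-m}$ pieces on $\Omega$, with slopes within $Cr$ of $x$, and both are admissible.

Suppose that $\xi_y\in\Omega$ for some $y\in\mathcal Y$. For $y'=y+4rl$ with $l\in\Z^m\setminus\{0\}$,
\[
|\xi_{y'}|^2-|\xi_y|^2=16|l|^2-8\,l\cdot\xi_y\ge8|l|^2 .
\]
For small $\eta'$, both maxima are therefore attained at $y$. If instead $\xi_y\notin\Omega$ for all $y\in\mathcal Y$, then $G_y^+(\xi_y)=G_y^-(\xi_y)$ for all $y$, and the two maxima agree. In both cases,
\[
u^+(x)-u^-(x)=\eta'r^2\sum_{y\in\mathcal Y}\zeta_y(\xi_y).
\]
The $\zeta_y$ were arbitrary, so \eqref{eq:admissible} bounds the part of the sum in \eqref{eq:localized} over $\mathcal Y$ by $C\Delta(r+\rho)$. Adding the $4^m$ cosets gives the same bound for the full sum.

\emph{Step 4: conclusion.}
Combining \eqref{eq:smooth}, \eqref{eq:coarse} and \eqref{eq:localized},
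\[
\frac{\rho^2}2\le2h^2+C\Delta(r+\rho)(r/h)^{s-2}.
\]
Take $h=\min(r,\rho/4)$. If $\rho\ge4r$, this gives $\rho\le C\Delta$. Otherwise it gives $\rho^s\le C\Delta r^{s-1}$. Since $r=(C_0/N)^{1/m}$, part (b) follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
The following lemma bounds the sensitivity of an arbitrary landmark to the perturbations $\mu_a$ in \eqref{eq:separation}.

\begin{lemma}\label{lem:sensitivity}
Let $\ell$ be a probability measure on $\R^m$ with finite second moment, and put $W(a)=d(\mu_a,\ell)$. For all $a,b\in[-1,1]^{q^m}$,
\[
W(a)^2-W(b)^2\le Ch^{s}\{W(a)+W(a)^2\}^{1/2}\norm{a-b}_2 ,
\]
where $C$ does not depend on $\ell$, $f_0$ or $q$.
\end{lemma}

\emph{Construction of $P$.}
Let $q_0$ be the smallest integer with $q_0^m\ge8\log(8k)$, and put $r=c_*/(8q_0)$. By Hoeffding's inequality, a Hamming ball of radius $q_0^m/4$ contains at most a fraction $\exp(-q_0^m/8)$ of $\{-1,1\}^{q_0^m}$. Greedy selection therefore gives $2k$ sign vectors, any two of which differ in at least a quarter of their coordinates. We call the corresponding densities $2^{-m}+\sigma^{q_0}_a$ the \emph{bases}. By \eqref{eq:separation}, their pairwise distances are at least $4r$.

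Set $q=\lfloor c_*/(40\varepsilon)\rfloor$ and $h=1/q$. If the constant in the assumption on $\varepsilon$ is small enough, then
\[
q\ge q_0,\qquad\sqrt m\,h\le r,\qquad 40\varepsilon/c_*\le h\le C\varepsilon .
\]
Draw $f_0$ uniformly from the bases, and independently draw $a$ uniformly from $[-1,1]^{q^m}$. Let $Y=\mu_a$ be the measure with density $f_0+\sigma_a^q$, and let $P$ be the law of $Y$. The stated density bounds hold.

For a fixed base, suppose that $\mu_a$ and $\mu_b$ lie in a common closed ball of radius $2\varepsilon$. Then \eqref{eq:separation} gives $\norm{a-b}_1\le M/10$, where $M=q^m$. An $\ell^1$ ball of this radius in $\R^M$ has volume $(M/5)^M/M!\le2^Me^{-M}$. Consequently,
\begin{equation}\label{eq:smallball}
\Pr\{d(Y,\nu)\le2\varepsilon\mid f_0\}\le e^{-M}\le\frac1{8k},\qquad\nu\in\M .
\end{equation}

\emph{Part (a).}
Fix $L$. Each landmark is at distance less than $2r$ from at most one base. Hence at least $k$ bases are at distance at least $2r$ from all landmarks. Call these bases \emph{remote}. For a remote base, \eqref{eq:separation} gives $d(\mu_a,\ell_j)\ge r$ for all $a$ and $j$. Thus $q_2(P,L)\ge r/\sqrt2$, which proves (a).

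\emph{Concentration.}
Fix a remote base and a landmark. If $W(a)\ge W(b)$, then $W(a)-W(b)\le\{W(a)^2-W(b)^2\}/W(a)$. By Lemma~\ref{lem:sensitivity} and $W\ge r$, the function $W$ is Lipschitz for the Euclidean norm, with constant $\sigma=Ch^sr^{-1/2}$. The uniform law on $[-1,1]^M$ is a $1$-Lipschitz image of the standard Gaussian law. Gaussian concentration \citep[Theorem~5.6]{boucheron2013} therefore gives
\[
\Pr\{|W(a)-\E W(a)|>v\}\le2\exp\{-v^2/(2\sigma^2)\},\qquad v>0 .
\]
Let $z(f_0)=\E\{\phi_L(Y)\mid f_0\}$. A union bound over the landmarks and integration of the tail give
\begin{equation}\label{eq:concentration}
\E\left\{\norm{\phi_L(Y)-z(f_0)}_\infty^2\,\middle|\,f_0\right\}\le C\sigma^2\log(2k)\le C\delta_*^2 .
\end{equation}

\emph{Part (b).}
By Markov's inequality, the event $\norm{\phi_L(Y)-z(f_0)}_\infty\le C\delta_*$ has conditional probability at least $1/2$. By \eqref{eq:smallball}, the objects in this event do not all lie within $2\varepsilon$ of one of them. Two of them therefore satisfy (b).

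\emph{Part (c).}
Let $Z=z(f_0)$ if $f_0$ is remote, and $Z=\phi_L(Y)$ otherwise. By \eqref{eq:concentration}, the law $Q$ of $Z$ satisfies $\delta_Q\le C\delta_*$. For any $D$, the law $D_\#Q$ puts mass at least $1/2$ on a set of at most $2k$ objects. By \eqref{eq:smallball}, the closed $2\varepsilon$-neighborhood of that set has $P$-mass at most $1/4$. Every coupling thus moves mass at least $1/4$ over distance more than $2\varepsilon$, so $\Wp{D_\#Q,P}{d}\ge\varepsilon$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
The lower bound in (a) is Proposition~\ref{prop:width} with $\Phi=\phi_L$. Applying Theorem~\ref{thm:cantor} to both $\mu$ and $\nu$, with $z=\phi_{L_J}(\mu)$, gives
\begin{equation}\label{eq:pair}
d(\mu,\nu)\le Ck^{-\gamma}+Ck^\beta\norm{\phi_{L_J}(\mu)-\phi_{L_J}(\nu)}_\infty .
\end{equation}
Choose the smallest $J$ for which the first term is at most $\varepsilon/2$. Then $k\le C\varepsilon^{-1/\gamma}$, and $Ck^\beta\delta\le\varepsilon/2$ when $\delta\le c\varepsilon^{1+\beta/\gamma}$. This proves (a). Part (b) follows from Theorem~\ref{thm:stability}(a) with $k=\lceil C\varepsilon^{-ms}\rceil$.

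For (c), note that $\delta=\varepsilon^sN_*^{(s-1)/m}$ and $N_*\le\varepsilon^{-m}$. Let $L$ be $(\varepsilon,\delta)$-resolving and of size $k$. If the assumption on $\varepsilon$ in Theorem~\ref{thm:lower} fails, then $\log(2k)\ge c\varepsilon^{-m}\ge cN_*$. If it holds, part (b) of that theorem forces $\delta<C\delta_*$, which again gives $\log(2k)\ge cN_*$. Together with (a), this proves the lower bound in \eqref{eq:tradeoff}.

For the upper bound, put $N=\lceil C_1(1+N_*)\rceil$ with $C_1\ge2$, and let $L$ be an $\varepsilon^s$-net of $\M_N$. To construct it, move each atom to an $(\varepsilon^s/2)$-net of $\Omega$. Then round the weights down to multiples of $1/M$, where $M=\lceil16mN\varepsilon^{-2s}\rceil$, and assign the remaining mass to the first atom. Each operation changes the measure by at most $\varepsilon^s/2$ in the metric $d$. Counting the possible outcomes gives
\[
\log|L|\le CN\log(N/\varepsilon)\le C(1+N_*)\log(1/\varepsilon).
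\]
If $\norm{\phi_L(\mu)-\phi_L(\nu)}_\infty\le\delta$, then
\[
\Delta_N(\mu,\nu)\le\delta+2\varepsilon^s\le3\varepsilon^s(1+N_*)^{(s-1)/m}.
\]
Theorem~\ref{thm:stability}(b) now gives $d(\mu,\nu)\le C(\delta+2\varepsilon^s)+C\,C_1^{-(1-1/s)/m}\varepsilon$, with $C$ independent of $C_1$. This is at most $\varepsilon$ when $C_1$ is large and both $\varepsilon$ and $\delta/\varepsilon$ are small.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:generation}}
We use the coupling from the proof of \eqref{eq:covering} in \citet{zhou2026}. Glue an optimal coupling of $Q$ and $(\phi_L)_\#P$ to the law of $(\phi_L(Y),Y)$. This gives $Z\sim Q$ and $Y\sim P$ with $\E\norm{Z-\phi_L(Y)}_\infty^2=\delta_Q^2$. The first bound follows by taking root mean squares in \eqref{eq:cantor}. By Minkowski's inequality,
\[
\left[\E\norm{\phi_L\{D(Z)\}-\phi_L(Y)}_\infty^2\right]^{1/2}\le e_Q(D)+\delta_Q .
\]
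Applying \eqref{eq:pair} to $D(Z)$ and $Y$ gives the second bound. Applying Theorem~\ref{thm:stability}(a) and Jensen's inequality gives the third.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:partition}}
Any $m$ of $\theta_1,\ldots,\theta_T$ are linearly independent. Hence there is $c_0\in(0,1]$ such that, for every $x\ne0$, at most $m-1$ of them satisfy $|\theta_i\cdot x|<c_0|x|$. Put $\gamma_0=(m-1)/T$, so that $1-\gamma_0>\alpha/m$. Let $B$ be a large multiple of $T$, to be fixed in Step 3, and set
\[
\zeta=2^{-B},\qquad\kappa=\min\{c_0/12,\ \zeta/(8m)\}.
\]
For a sign word $v$ of length $|v|\le J$, let $A_v$ be the union of the $A_w$ over all $w$ that extend $v$, and let $\rho_v=\diam A_v$. Then \eqref{eq:monotone} holds for any two distinct words of the same length. Call $v$ \emph{flat} if $A_v$ lies between two parallel hyperplanes at distance $\zeta\rho_v$.

\emph{Step 1: flat words.}
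Let $v$ be flat, with $|v|+B\le J$. We claim that its $2^B$ extensions $v'$ by $B$ letters satisfy
\begin{equation}\label{eq:flat}
\sum_{v'}\rho_{v'}^\alpha\le C_2\left(2^{\gamma_0B}\rho_v^\alpha+2^B\tau^\alpha\right),
\end{equation}
with $C_2$ independent of $B$. Put $h_0=\max(\zeta\rho_v,4\tau/c_0)$. Since $\alpha\ge1$, the extensions with $\rho_{v'}\le2h_0$ contribute at most $C(\rho_v^\alpha+2^B\tau^\alpha)$. Every other extension has $h<\rho_{v'}\le2h$ for some $h=2^{-l}\rho_v\ge h_0$ with an integer $l\ge1$.

Fix $l$, and tile $\R^m$ by cubes of diameter $c_0h/16$. For each extension at this scale, choose $x,y\in A_{v'}$ with $|x-y|=\rho_{v'}$. Define the \emph{class} of $v'$ to be the ordered pair of cubes containing $x$ and $y$. The set $A_v$ has diameter $2^lh$ and lies in a slab of width at most $h$, and $|x-y|\le2h$. There are therefore at most $C2^{l(m-1)}$ classes.

Take two distinct members of one class, with chosen pairs $(x,y)$ and $(x',y')$. Let $i$ be the first index at which they differ, and suppose that the first member has letter $1$ there. Apply \eqref{eq:monotone} to $(x,y')$ and to $(y,x')$. Both pairs are at distance at most $3h$, so
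\[
|(x-y)\cdot\theta_i|\le3\kappa h+\tau+c_0h/16 .
\]
If $(x_*,y_*)$ is the pair of a fixed representative of the class, it follows that
\[
|(x_*-y_*)\cdot\theta_i|\le3\kappa h+\tau+3c_0h/16<c_0h<c_0|x_*-y_*| .
\]
Among $B$ consecutive indices, at most $\gamma_0B$ have this property, and these indices depend only on the class. Distinct members differ at one of them, so each class has at most $2^{\gamma_0B}$ members. The extensions with $\rho_{v'}>2h_0$ thus contribute at most
\[
C2^{\gamma_0B}\sum_{l\ge1}2^{l(m-1)}(2^{1-l}\rho_v)^\alpha\le C2^{\gamma_0B}\rho_v^\alpha ,
\]
because $\alpha>m-1$. This proves \eqref{eq:flat}.

\emph{Step 2: words that are not flat.}
Define the open set
\[
U_v=\Big\{z\in\R^m:\ \min_{\theta\in\Sph^{m-1}}\max_{x\in A_v}\{(x-z)\cdot\theta-\kappa|x-z|\}>\tau\Big\}.
\]
By separation, $U_v$ lies in the convex hull of $A_v$, and hence in $\Omega$.

The sets $U_v$ and $U_{v'}$ are disjoint for distinct words of the same length. To see this, let the words first differ at $i$, with $v_i=1$, and suppose that $z$ lies in both sets. The directions $-\theta_i$ and $\theta_i$ give $x\in A_v$ and $x'\in A_{v'}$ with
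\[
(z-x)\cdot\theta_i>\kappa|x-z|+\tau,\qquad(x'-z)\cdot\theta_i>\kappa|x'-z|+\tau .
\]
Adding these inequalities contradicts \eqref{eq:monotone}.

By John's theorem, a convex body contains an ellipsoid whose concentric dilate by the factor $m$ contains the body. If $v$ is not flat, the convex hull of $A_v$ therefore contains a ball of radius $\zeta\rho_v/(2m)$. Let $z$ lie in the concentric ball of half this radius. For every $\theta$ there is then $x\in A_v$ with $(x-z)\cdot\theta\ge\zeta\rho_v/(4m)$, and $|x-z|\le\rho_v$. Hence $z\in U_v$, provided that $\rho_v>8m\tau/\zeta$.

Comparing volumes shows that $\sum\rho_v^m\le C_B$, where the sum is over the words of a fixed length $j$ that are not flat and have $\rho_v>8m\tau/\zeta$. Here and below, $C_B$ may also depend on $B$. H\"older's inequality gives
\begin{equation}\label{eq:fat}
2^{-j}\sum_{|v|=j,\ v\text{ not flat}}\rho_v^\alpha\le C_B\left(2^{-j\alpha/m}+\tau^\alpha\right).
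\end{equation}

\emph{Step 3: iteration.}
Put $S_j=2^{-j}\sum_{|v|=j}\rho_v^\alpha$. Diameters do not increase under extension, so $S_j$ is nonincreasing. For $j+B\le J$, inequalities \eqref{eq:flat} and \eqref{eq:fat} give
\[
S_{j+B}\le C_22^{-(1-\gamma_0)B}S_j+C_B\left(2^{-j\alpha/m}+\tau^\alpha\right).
\]
Since $1-\gamma_0>\alpha/m$, we can fix $B$ so that $C_22^{-(1-\gamma_0)B}\le2^{-1-B\alpha/m}$. Induction then yields $S_j\le C(2^{-j\alpha/m}+\tau^\alpha)$ for all multiples $j\le J$ of $B$. By monotonicity, the same bound holds for $j=J$ with a larger constant.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:potential}}
Let $u$ be a potential for $(\mu,\nu)$, so that its subgradients lie in $\Omega$. Its Moreau envelope
\[
e(z)=\min_x\{u(x)+|z-x|^2/2\}
\]
is convex and has a $1$-Lipschitz gradient. Every $z$ can be written uniquely as $x+y$ with $y\in\partial u(x)$, and then $\nabla e(z)=y$ \citep[Chapters~12 and~16]{bauschke2017}.

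Set $f(x)=e(2x)-|x|^2$. The Hessian of $e$ has eigenvalues in $[0,1]$ almost everywhere, so $\nabla f$ is $2$-Lipschitz. Also $x+\nabla f(x)/2=\nabla e(2x)\in\Omega$. If $(x,y)$ is in the support of an optimal coupling, then $\nabla f\{(x+y)/2\}=y-x$. Hence $|\nabla f(x)|$ and $|\nabla f(y)|$ are at most $2|y-x|$, and
\[
f(y)-f(x)\ge|y-x|^2\int_{-1/2}^{1/2}(1-2|v|)\dd v=\frac{|y-x|^2}2 .
\]
Integrating against the coupling completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ridge}}
Multiply $g$ by a fixed smooth cutoff that equals one on $\Omega$ and is supported in $2\Omega$. The Sobolev norms then satisfy $\norm g_{H^2}\le C$ and $\norm g_{H^{m+3}}\le C\Lambda^{m+1}$. By interpolation, $\norm g_{H^s}\le C\Lambda^{s-2}$. Fourier inversion in polar coordinates gives
\[
g(x)=\int_{\Sph^{m-1}}g_\theta(\theta\cdot x)\dd\theta,\qquad
g_\theta(v)=\frac1{2(2\pi)^m}\int_\R\hat g(\omega\theta)|\omega|^{m-1}e^{i\omega v}\dd\omega ,
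\]
where each $g_\theta$ is real and smooth. By Plancherel's theorem,
\[
\int_{\Sph^{m-1}}\norm{g_\theta}_{H^2(\R)}^2\dd\theta\le C\int_{\R^m}|\hat g(\xi)|^2|\xi|^{m-1}(1+|\xi|^2)^2\dd\xi\le C\norm g_{H^s}^2 .
\]
For $|v|\le R=\sqrt m$, Taylor's formula can be written as
\[
g_\theta(v)=g_\theta(-R)\{(v+R+1)_+-(v+R)_+\}+g_\theta'(-R)(v+R)_++\int_{-R}^Rg_\theta''(b)(v-b)_+\dd b .
\]
The coefficients have total variation at most $C\norm{g_\theta}_{H^2(\R)}$. Integrating over $\theta$ and using the Cauchy--Schwarz inequality proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sensitivity}}
Both sides are continuous in $\ell$ for the Wasserstein metric, so we may assume that $\ell$ has compact support. Let $u$ be a potential for $(\mu_a,\ell)$. Put $v(x)=\nabla u(x)-x$, and let $\bar v_i$ be the mean of $v$ on the cube $R_i$. We first show that
\begin{equation}\label{eq:oscillation}
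\sum_i\int_{R_i}|v-\bar v_i|^2\dd x\le Ch\int_\Omega(|v|+|v|^2)\dd x .
\end{equation}

This inequality uses only the convexity of $u$, so by mollification we may assume that $u$ is smooth when proving it. Write $\norm\cdot$ for the operator norm. The matrix $\nabla v+I$ is positive semidefinite, which gives $\norm{\nabla v}\le\diver v+m+1$. The field $F=|v|v$ is continuously differentiable, with $\norm{\nabla F}\le2|v|\norm{\nabla v}$. Where $v\ne0$,
\[
\diver F=|v|\diver v+\frac{v^{\mathsf T}(\nabla v)v}{|v|}\ge|v|(\diver v-1),
\]
and $\nabla F=0$ where $v=0$. Therefore
\[
\norm{\nabla F}\le2\diver F+2(m+2)|v|
\]
everywhere. Multiply by a fixed nonnegative cutoff that equals one on $[-1/2,1/2]^m$ and is supported in the interior of $\Omega$. Integration by parts gives
\[
\sum_i\int_{R_i}\norm{\nabla F}\dd x\le C\int_\Omega(|v|+|v|^2)\dd x .
\]
For vectors $\xi$ and $\xi'$,
\[
(|\xi|\xi-|\xi'|\xi')\cdot(\xi-\xi')=\tfrac12(|\xi|+|\xi'|)\left\{|\xi-\xi'|^2+(|\xi|-|\xi'|)^2\right\}\ge\tfrac12|\xi-\xi'|^3 ,
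\]
so $|v(x)-v(x')|^2\le2|F(x)-F(x')|$. By the $L^1$ Poincar\'e inequality on a cube,
\[
\int_{R_i}|v-\bar v_i|^2\dd x\le h^{-m}\iint_{R_i\times R_i}|F(x)-F(x')|\dd x\dd x'\le Ch\int_{R_i}\norm{\nabla F}\dd x .
\]
Summing over $i$ proves \eqref{eq:oscillation}.

Now put $\varphi(x)=|x|^2-2u(x)$, so that $\nabla\varphi=-2v$. The function $\chi_i$ annihilates affine functions and has $L^2$ norm at most $Ch^{m/2}$. The $L^2$ Poincar\'e inequality therefore gives
\[
\left|\int\varphi\chi_i\dd x\right|^2\le Ch^{m+2}\int_{R_i}|v-\bar v_i|^2\dd x .
\]
The density of $\mu_a$ is at least $2^{-m-1}$, so $\int_\Omega|v|^2\dd x\le CW(a)^2$. By \eqref{eq:oscillation},
\[
\sum_i\left|\int\varphi\chi_i\dd x\right|^2\le Ch^{m+3}\{W(a)+W(a)^2\}.
\]
Finally, \eqref{eq:subgradient} gives $W(a)^2-W(b)^2\le\sum_i(a_i-b_i)\int\varphi\chi_i\dd x$. The Cauchy--Schwarz inequality and $m+3=2s$ complete the proof.\hfill$\square$

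\end{document}
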